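# The Exact Cost of Elliptic Control-Approximation Problems with Generic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data on a smooth closed interior hypersurface are approximated by solutions of $-\Delta u+qu=0$ in a smooth bounded domain of $\mathbb R^d$, $d\ge2$. The potential is smooth, the operator is coercive, and the control acts on the whole boundary. We show that accuracy $\varepsilon$ for all data in the unit ball of $H^s$ costs at most $\exp((\kappa+o(1))\varepsilon^{-1/s})$, with a constant $\kappa$ depending only on the geometry. For a residual set of potentials, $\kappa$ is attained as an upper limit.

The constant is determined by the unique solution of a fully nonlinear Dirichlet problem, which in the plane is the harmonic measure. Up to an arbitrarily small loss, this solution is a Hölder exponent for the elliptic Cauchy problem for every smooth potential. For a residual set of potentials it is optimal at every point. This gives a sharp two-constants theorem in all dimensions.

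**Keywords:** Control-approximation problems, boundary control, duality, Cauchy problem, Carleman estimates, viscosity solutions

**AMS subject classification:** Primary 35 B 60, 93 B 05, secondary 35 D 40, 41 A 25, 49 N 15

## 1. Introduction

This paper deals with the size of optimal controls in control-approximation problems for elliptic equations. The control variable is a boundary value, and the corresponding solution has to approximate given data on an interior surface.

Wanka and Krallert [16] developed a duality theory for abstract control-approximation problems. Their motivating control operators are the Green operators of boundary value problems. Density theorems for such operators go back to Beckert [6] and were extended in [8, 15, 17]. Neither density nor duality says how large the control must be. Rüland and Salo [13] made the related Runge approximation quantitative, for more general coefficients and partial boundary control. They obtained bounds $\exp(C\varepsilon^{-\mu})$ in general and $C\varepsilon^{-\mu}$ for extendable data, with unspecified exponents $\mu$. For theorems of Bernstein type see [4].

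By duality, the cost is governed by the stability of a Cauchy problem. A bounded solution with Cauchy data of size $\delta$ has size $O(\delta^\alpha)$ at an interior point, for some $\alpha>0$ (cf. [2]). For holomorphic functions of one variable, the two-constants theorem identifies the best $\alpha$ as the harmonic measure. In higher dimensions it is known for special configurations such as concentric spheres (cf. [10]). To my knowledge, no equation for it has been given for general domains.

The purpose of this paper is to give such an equation and to derive the cost from it. The equation is

$$D^2\omega(n,n)+\min_{e\perp n,\ |e|=1}D^2\omega(e,e)=0,\qquad n=\frac{\nabla\omega}{|\nabla\omega|}. \tag{1.1}$$

For operators $-\Delta+q$, its solution yields upper bounds for the error in the Cauchy problem and for the cost of control. These bounds are shown to be exact for Baire-generic smooth real $q$. Exactness for a prescribed potential, such as $q=0$, is not asserted.

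Several known ideas are used. The sign of the left side of (1.1) is Hörmander's bracket condition, which separates Carleman estimates from local approximate solutions [9: Chapters VI and VIII]. Turning approximate solutions into exact ones by changing the potential is familiar from the counterexamples of Alinhac [3] and Meshkov [12], where the potentials are complex. The comparison argument follows Barles and Busca [5]. The new point is that a comparison principle for (1.1) makes the two sides of Hörmander's local alternative meet in one global exponent, and that arbitrarily small real perturbations realize it.

Section 2 formulates the problem. Equation (1.1) is studied in Section 3, and the dual problem in Section 4. Section 5 contains the stability assertions and Section 6 the cost assertions. Section 7 gives a summary.

Some notation follows. Functions are real unless stated otherwise, and smooth means $C^\infty$. We write $L_q=-\Delta+q$. The open ball with centre $x$ and radius $r$ is $B(x,r)$. The letters $c,C$ denote positive constants. A set is *residual* if it contains a countable intersection of open dense sets. Spaces of potentials carry the $C^\infty$ topology, so residual sets are dense.

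## 2. The control-approximation problem

For a target $a\in L^2(\Gamma)$ and $\varepsilon>0$ the primal problem is

$$\inf\big\{\|g\|:\ g\in L^2(\partial\Omega),\ \|Sg-a\|\le\varepsilon\big\}. \tag{P}$$

Its data are as follows:

- $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded smooth domain.
- $D\Subset\Omega$ is a non-empty smooth open set, $\Gamma=\partial D$, and $G=\Omega\setminus\overline D$ is connected.
- $q$ belongs to the open set $\mathcal Q\subset C^\infty(\overline\Omega)$ of potentials for which $L_q$ is coercive on $H_0^1(\Omega)$.
- $Sg=u|_\Gamma$, where $L_qu=0$ in $\Omega$ and $u=g$ on $\partial\Omega$.
- $\|\cdot\|$ is the $L^2$ norm on the surface concerned. Further, $\Lambda=(1-\Delta_\Gamma)^{1/2}$ and $\|a\|_s=\|\Lambda^sa\|$.

The *cost* $K(A,\varepsilon)$ of a class $A$ of targets is the supremum of $\inf(\mathrm P)$ over $a\in A$. We consider the classes

$$A_s=\{a:\|a\|_s\le1\},\qquad A_{D'}=\{u|_\Gamma:\ L_qu=0\text{ in }D',\ \|u\|_{L^2(D')}\le1\},$$

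where $s>0$ and $D'$ is a smooth open set with $D\Subset D'\Subset\Omega$.

## 3. The extremal function

In this section and in Section 5, $G$ may be any bounded smooth domain whose boundary is the disjoint union of two non-empty closed sets $\Gamma_0$ and $\Gamma_1$. For problem (P) we take $\Gamma_0=\Gamma$ and $\Gamma_1=\partial\Omega$. Put $t(x)=\operatorname{dist}(x,\Gamma_0)$.

For $p\ne0$ and a symmetric matrix $X$ let

$$H(p,X)=\frac{Xp\cdot p}{|p|^2}+\min_{e\perp p,\ |e|=1}Xe\cdot e,\qquad \mathcal H\chi=H(\nabla\chi,D^2\chi).$$

The function $H$ is continuous, and it is non-decreasing and positively homogeneous in $X$.

An upper semicontinuous function $u$ is a *subsolution* if $\mathcal H\chi(x)\ge0$ whenever $\chi$ is smooth, $u-\chi$ has a local maximum at $x$, and $\nabla\chi(x)\ne0$. *Supersolutions* are defined with lower semicontinuity, local minima and $\mathcal H\chi(x)\le0$. A *solution* has both properties. These notions are preserved by similarities and by locally uniform limits.

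A *strict* subsolution (supersolution) is a smooth function with $\nabla\chi\ne0$ and $\mathcal H\chi>0$ (respectively $\mathcal H\chi<0$). For example, $1/|x-z|$ is a strict subsolution and $-1/|x-z|$ is a strict supersolution. Comparison with strict sub- and supersolutions follows directly from the definitions.

**Lemma 1.**

(a) *A subsolution is constant near each local maximum point. A supersolution is constant near each local minimum point.*

(b) *Let $U$ be bounded and open. Let $u$ and $-w$ be bounded and upper semicontinuous on $\overline U$, with $u$ a subsolution and $w$ a supersolution in $U$. If $u\le w$ on $\partial U$, then $u\le w$ in $U$.*

**Proof.** (a) Let $u\le M=u(x)$ on $B(x,2R)$, and suppose $u(z)<M$ for some $z\in B(x,R/2)$. The distance $r>0$ from $z$ to $\{u=M\}$ is attained at a point $y$. For small $\eta>0$ the strict supersolution
$$\chi=M+\eta\big(1/r-1/|\cdot-z|\big)$$
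dominates $u$ on the boundary of the annulus $r/2<|\cdot-z|<r$, hence in the annulus. Outside $B(z,r)$ we have $\chi\ge M$. Thus $u-\chi$ has a local maximum at $y$, which is impossible. The second assertion is proved in the same way.

(b) Suppose the assertion fails. Replace $u$ by $u+\alpha(e^u-e^{\sup u})$ with small $\alpha>0$. The boundary inequality persists, $M_0=\max(u-w)$ is still positive, and test functions for $u$ with non-zero gradient now satisfy
$$\mathcal H\chi\ge c|\nabla\chi|^2. \tag{3.1}$$
The function
$$M(h)=\max\Big\{M_0/2,\ \max_{y,\,y+h\in\overline U}\big(u(y+h)-w(y)\big)\Big\}$$
is upper semicontinuous. Choose $r>0$ such that $|h|<r$ and $u(y+h)-w(y)\ge M_0/2$ imply $y,y+h\in U$.

We claim that $M$ is constant on $B(0,r/4)$. Otherwise take $h_1,h_2$ there with $M(h_1)<M(h_2)$, and put
$$\chi(h)=\frac{\eta|h-h_1|^2}{r^2/4-|h-h_1|^2}.$$
For small $\eta>0$ the maximum of $M-\chi$ on $B(h_1,r/2)$ exceeds $M(h_1)$. It is therefore attained at a point $h$ with $M(h)>M_0/2$ and $p=\nabla\chi(h)\ne0$. So $u(x)-w(y)-\chi(x-y)$ has an interior local maximum with $x-y=h$.

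The theorem on sums [7: Theorem 3.2] gives a limiting superjet $(p,X)$ of $u$ and a limiting subjet $(p,Y)$ of $w$. They satisfy $X\le Y$, since the Hessian of $\chi(x-y)$ annihilates all vectors $(\xi,\xi)$. By (3.1), $0<H(p,X)\le H(p,Y)\le0$. This contradiction proves the claim.

Consequently, every maximum point of $u-w$ is a local maximum point of $u$. By (a), $u$ is constant near it. Then $w$ has a local minimum there and is also locally constant. The set of maximum points is thus non-empty, compact and open in $\mathbb R^d$, which is impossible. ∎

Let $\mathcal S$ be the class of functions on $\overline G$ which, near each point of $\overline G$, are the minimum of finitely many strict supersolutions defined in a full neighbourhood of that point. Its members are Lipschitz supersolutions. Let $\mathcal S_0$ consist of those $\psi\in\mathcal S$ with $\psi\ge0$ on $\Gamma_0$ and $\psi\ge1$ on $\Gamma_1$. The *extremal function* is
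$$\omega=\inf_{\psi\in\mathcal S_0}\psi.$$

The class $\mathcal S_0$ is closed under finite minima, which permits the following *gluing*. Let $\chi$ be a strict supersolution near a closed ball $\overline B$, with $\chi>\omega$ on $\partial B\cap\overline G$. By compactness some $\psi_0\in\mathcal S_0$ satisfies $\psi_0<\chi$ there. The function equal to $\min(\psi_0,\chi)$ in $B$ and to $\psi_0$ elsewhere belongs to $\mathcal S$.

**Lemma 2.** *The function $\omega$ is the unique solution in $C(\overline G)$ of (1.1) with $\omega=0$ on $\Gamma_0$ and $\omega=1$ on $\Gamma_1$. It is Lipschitz and is a uniform limit of members of $\mathcal S_0$. Moreover, $0<\omega<1$ in $G$, and*
$$m=\liminf_{t(x)\to0}\frac{\omega(x)}{t(x)}\in(0,\infty). \tag{3.2}$$

**Proof.** For $y\in\Gamma_i$ take an exterior tangent ball $B(z,r)$ of small fixed radius, and put $\beta_y=1/r-1/|\cdot-z|$. For large $C$ the function $i+C\beta_y$ belongs to $\mathcal S_0$, while the strict subsolution $i-C\beta_y$ lies below every member of $\mathcal S_0$. Hence
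$$|\omega(x)-i|\le C|x-y|\qquad(y\in\Gamma_i). \tag{3.3}$$

The function $\omega$ is upper semicontinuous. If it were not a subsolution, a strict supersolution would touch it from above at some $x\in G$. After adding $|\cdot-x|^4$ and subtracting a small constant, gluing would give a member of $\mathcal S_0$ smaller than $\omega$ at $x$.

The lower semicontinuous envelope $\omega_*$ of an infimum of supersolutions is a supersolution (cf. [7: Lemma 4.2]). Lemma 1 and (3.3) give $\omega\le\omega_*$. So $\omega$ is a continuous solution, and it is unique by Lemma 1. Uniform approximation follows from Dini's argument. Comparing $\omega(\cdot+h)$ with $\omega+C|h|$ on $G\cap(G-h)$ gives the Lipschitz bound.

Comparison with constants and Lemma 1(a) give $0<\omega<1$. Finally, for interior balls $B(z,r)$ of small fixed radius tangent to $\Gamma_0$, compare $\omega$ with $c(1/|\cdot-z|-1/r)$ on $r/2<|\cdot-z|<r$. This gives $m>0$. ∎

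No differentiability of $\omega$ at the boundary has been established. The next lemma takes its place.

**Lemma 3.** *For every $m'>m$ there are a ball $B$ disjoint from $\Gamma_1$, a strict supersolution $\chi$ with $|\nabla\chi|<m'$ on $\overline B$, and a function $\psi\in\mathcal S$ obtained by gluing $\chi$, such that $\min\psi<0$. In particular, $\psi\ge1$ on $\Gamma_1$ and $\psi=\chi$ on $\{\psi<0\}$.*

**Proof.** Choose $x_j$ with $t_j=t(x_j)\to0$ and $\omega(x_j)/t_j\to m$. Write $x_j=y_j+t_jO_je_d$, where $y_j\in\Gamma_0$ and $O_j$ is orthogonal. Extend $\omega$ by zero across $\Gamma_0$. A subsequence of
$$\omega_j(z)=\omega(y_j+t_jO_jz)/t_j,\qquad z=(z',z_d),$$
converges locally uniformly to a Lipschitz function $w$. It is a solution in $\{z_d>0\}$ and vanishes on $\{z_d=0\}$. Also $w\ge mz_d$ and $w(e_d)=m$.

*Step 1: $w(se_d)=ms$ for $0<s<1$.* Suppose $w(se_d)>ms$. Put $h=r^2(2-z_d)-|z'|^2$ and $R=\{z_d\ge s,\ h\ge0\}$. Take $r$ so small that $w>ms$ on $R\cap\{z_d=s\}$. For large $k$ the function $\beta=e^{kh}-1$ satisfies
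$$H(e_d,D^2\beta)\ge(k^2r^4-2k)e^{kh}>0.$$
So for small $\eta>0$ the function $mz_d+\eta\beta$ is a strict subsolution on $R$ and lies below $w$ on $\partial R$. Comparison gives $w(e_d)>m$, a contradiction.

*Step 2: the number $M=\limsup_{z\to0,\,z_d>0}w(z)/z_d$ equals $m$.* Suppose $M>m$, and put $w_r(z)=w(rz)/r$ for $r<1$. By Step 1 and the Lipschitz bound there is $c\in(0,1/4)$, independent of $r$, with $w_r\le Mz_d-c$ on $\overline B(e_d,2c)$.

For $a=(a',1)$ with $|a'|\le c$ let $\beta=1/|z-a|-1$. Taking the trace over a plane containing $e_d$ and $z-a$ gives $H(e_d,-D^2\beta)\le-|z-a|^{-3}$. Hence there is $\eta\in(0,c^2)$ such that
$$(M+\sigma)z_d-\eta\beta$$
is a strict supersolution on the annulus $c\le|z-a|\le1$, for all these $a$ and all $\sigma\in[0,1]$.

Take $\sigma=\eta/2$, and take $r$ so small that $w_r\le(M+\sigma)z_d$ on the upper half of $B(0,3)$. Comparison on the annulus gives $w_r(a',s)\le(M-\eta/2)s$ for $|a'|\le c$ and $0<s\le1/2$. This contradicts the definition of $M$.

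*Step 3.* Fix $m_1\in(m,m')$ and put
$$\chi_0(z)=m_1z_d-3z_d^2+|z|^2-r^2/2.$$
Since $\mathcal H\chi_0(0)=-2$, for small $r$ this is a strict supersolution near $\overline B(0,r)$, with $|\nabla\chi_0|<m'$. By Step 2 we may also assume $\chi_0\ge w+r^2/2$ on the closed upper half of $\partial B(0,r)$. For large $j$, therefore, $\chi_0>\omega_j$ on the part of this sphere in the rescaled $\overline G$. Scale back and glue. The resulting $\psi$ satisfies $\psi(y_j)<0$. ∎

**Examples.** For $d=2$ we have $\mathcal H=\Delta$, so $\omega$ is the harmonic measure of $\Gamma_1$. For concentric spheres $\Gamma_0,\Gamma_1$ of radii $r_0<r_1$,
$$\omega=\frac{\log(|x|/r_0)}{\log(r_1/r_0)},\qquad \frac1m=r_0\log\frac{r_1}{r_0}.$$

In $\mathbb R^3$, take cylindrical coordinates and let $\varrho$ be the hyperbolic distance from $(1,0)$ in the half-plane $\{(r,z):r>0\}$. The sum in (1.1) for $\varrho$ is $0$ for the azimuthal direction $e$ and $r^{-2}\coth\varrho$ for the meridional one. Thus $\mathcal H\varrho=0$. For the tori $\Gamma_i=\{\varrho=\varrho_i\}$ with $0<\varrho_0<\varrho_1$ we get
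$$\omega=\frac{\varrho-\varrho_0}{\varrho_1-\varrho_0},\qquad \frac1m=e^{\varrho_0}(\varrho_1-\varrho_0).$$

## 4. The dual problem

We return to the setting of Section 2. The targets approximable within $\varepsilon$ by controls of norm at most $K$ form a weakly compact convex set. Its support function is $\varepsilon\|\mu\|+K\|S^*\mu\|$. By separation, $K(A,\varepsilon)$ is the least $K\ge0$ such that
$$\sup_{a\in A}\langle a,\mu\rangle\le\varepsilon\|\mu\|+K\|S^*\mu\|\qquad\text{for all }\mu\in C^\infty(\Gamma). \tag{P*}$$
For $A=A_s$ the left side is $\|\mu\|_{-s}$.

Let $v_\mu\in H_0^1(\Omega)$ solve $L_qv_\mu=\mu\,\delta_\Gamma$. Then $v_\mu$ is smooth on $\overline G$, and
$$S^*\mu=-\partial_\nu v_\mu|_{\partial\Omega},\qquad \|v_\mu\|_{H^1(\Omega)}\le C\|\mu\|,\qquad \mu=T_q(v_\mu|_\Gamma). \tag{4.1}$$
Here $T_q$ is the sum of the Dirichlet-to-Neumann operators on $\Gamma$ of $D$ and of $G$, the latter with zero values on $\partial\Omega$. By $H^2$ regularity, $S^*$ depends continuously on $q$, and for $q$ near $q_0$
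$$\|T_q-T_{q_0}\|_{H^1(\Gamma)\to L^2(\Gamma)}\le C\|q-q_0\|_\infty. \tag{4.2}$$

Every solution $u\in C^\infty(\overline G)$ of $L_qu=0$ yields a dual element. Let $z$ solve $L_qz=0$ in $\Omega$ with $z=u$ on $\partial\Omega$, and put $\mu[u]=T_q((u-z)|_\Gamma)$. Then $v_{\mu[u]}=u-z$ in $G$, and
$$\|S^*\mu[u]\|+\|z\|_{H^1(\Omega)}+\|\mu[u]-T_q(u|_\Gamma)\|\le C\max_{\partial\Omega}(|u|+|\nabla u|). \tag{4.3}$$
The constants are locally uniform in $q$ with respect to $\|\cdot\|_\infty$.

Two standard facts will be needed.

- The operator $T_q$ is pseudodifferential of order one. Identify the parallel surfaces $\{t(x)=t\}$, for small $t\ge0$, with $\Gamma$ by normal coordinates. The traces $v(t)$ of $v_\mu$ satisfy $v'(t)=-\mathcal N_tv(t)$. Here the exterior Dirichlet-to-Neumann operators $\mathcal N_t$ form a smooth family of pseudodifferential operators, with principal symbol the length $|\xi|_t$ in the metric of the parallel surface (cf. [11]).
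- For $\sigma\in C_c^\infty(\mathbb R)$, the operator $P=\sigma(\Lambda/N)$ is a semiclassical frequency cut-off with parameter $1/N$. If $A$ is pseudodifferential of order one, then $[P,A]$ is bounded on $L^2$ uniformly in $N\ge1$. If $\tilde P=\tilde\sigma(\Lambda/N)$ and $\tilde\sigma=1$ near $\operatorname{supp}\sigma$, then $PA(1-\tilde P)$ and $(1-\tilde P)AP$ have norm $O(N^{-k})$ for every $k$ (cf. [14, 18]).

We write $\Pi_\lambda$ for the spectral projection of $\Lambda$ onto $[0,\lambda]$.

## 5. Stability assertions

Let $G,\Gamma_0,\Gamma_1$ be as in Section 3. We begin with the estimate valid for every potential.

**Theorem 1.** *Let $q\in C^\infty(\overline G)$, let $E\subset G$ be compact, and let $\eta>0$. There is $C$ with the following property. If $0<\delta\le1$ and $u\in C^\infty(\overline G)$ satisfies*
$$L_qu=0,\qquad \|u\|_{L^2(G)}\le1,\qquad \|u\|_{L^2(\Gamma_1)}+\|\partial_\nu u\|_{L^2(\Gamma_1)}\le\delta,$$
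*then*
$$|u(x)|+|\nabla u(x)|\le C\delta^{\omega(x)-\eta}\qquad(x\in E). \tag{5.1}$$

**Proof.** By interior estimates and the continuity of $\omega$, it suffices to bound $|u|$. Suppose there are $u_j$, $\delta_j$ and $x_j\to\bar x\in E$ with $|u_j(x_j)|>j\delta_j^{\omega(x_j)-\eta}$. The $u_j$ are locally uniformly bounded, so $N_j=\log(1/\delta_j)\to\infty$. Define
$$\psi(x)=\liminf_{j\to\infty,\ x'\to x}\Big(-\frac1{N_j}\log\big(|u_j(x')|+\delta_j\big)\Big). \tag{5.2}$$
Then $\psi$ is lower semicontinuous, $0\le\psi\le1$, and $\psi(\bar x)\le\omega(\bar x)-\eta$.

We show that $\psi$ is a supersolution. Otherwise a strict subsolution $\chi$ touches $\psi$ from below at a point $x_0$, and we may assume that the contact is isolated. Since $\nabla\chi(x_0)\ne0$, we have $\psi(x_0)<1$.

The inequality $\mathcal H\chi>0$ says that $D^2\chi(\xi,\xi)+D^2\chi(\nabla\chi,\nabla\chi)>0$ whenever $\xi\perp\nabla\chi$ and $|\xi|=|\nabla\chi|$. Under this condition the Carleman estimate [9: Section 8.3] gives, on a small ball $B(x_0,r)$ and for large $N$,
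$$N^{3/2}\|e^{N\chi}w\|_{L^2}\le C\|e^{N\chi}L_qw\|_{L^2}\qquad\big(w\in C_c^\infty(B(x_0,r))\big).$$
Apply this with $N=N_j$ and $w=\vartheta u_j$, where the cut-off $\vartheta$ equals $1$ on $B(x_0,r/2)$. Near $\operatorname{supp}\nabla\vartheta$ we have $\psi\ge\chi+4c$ for some $c>0$. By (5.2) and interior estimates on balls of radius $1/N_j$, the right side is at most $e^{-2cN_j}$ for large $j$. The same interior estimates then give $|u_j|\le e^{-N_j(\chi+c)}$ near $x_0$. Hence $\psi(x_0)\ge\min(1,\psi(x_0)+c)$, a contradiction.

Next we examine $\Gamma_1$. Extend $q$ smoothly, and take a two-sided collar $V$ of $\Gamma_1$ so thin that $L_q$ is coercive on $H_0^1(V)$. Let $\tilde u_j$ be the extension of $u_j$ by zero. By Green's formula, $L_q\tilde u_j$ is a functional of norm $O(\delta_j)$ on $H^2(V)\cap H_0^1(V)$, supported on $\Gamma_1$. By transposition it equals $L_qz_j$ for some $z_j$ with $\|z_j\|_{L^2(V)}=O(\delta_j)$.

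Thus $\tilde u_j-z_j$ solves the equation in $V$, and $z_j=O(\delta_j)$ locally uniformly off $\Gamma_1$. Applying (5.2) to $\tilde u_j-z_j$ extends $\psi$ to a supersolution on $G\cup V$, with values in $[0,1]$ and equal to $1$ on $V\setminus\overline G$.

Let $B(z,r)$ be a small exterior ball tangent at $y\in\Gamma_1$. For $r'<r$, comparison on $r'<|x-z|<2r$ gives
$$\psi(x)\ge\frac{|x-z|^{-1}-(2r)^{-1}}{(r')^{-1}-(2r)^{-1}}.$$
Letting $r'\to r$ shows $\psi(y)=1$. Put $\psi=0$ on $\Gamma_0$. Lemma 1 now gives $\omega\le\psi$, contrary to the choice of $\bar x$. ∎

The next theorem shows that the exponent cannot be improved.

**Theorem 2.** *For every $q$ in a residual subset of $C^\infty(\overline G)$ there are numbers $N_j\to\infty$ and solutions $u_j\in C^\infty(\overline G)$ of $L_qu_j=0$ such that*
$$-\frac1{N_j}\log\big(|u_j|+|\nabla u_j|\big)\longrightarrow\omega\qquad\text{uniformly on }\overline G. \tag{5.3}$$
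*For such $q$, estimate (5.1) fails at every $x\in G$ for every exponent larger than $\omega(x)$.*

The proof rests on the following realization lemma.

**Lemma 4.** *There is $b=b(d)$ with the following property. Let $\psi\in\mathcal S$, $q_0\in C^\infty(\overline G)$ and $k\in\mathbb N$. For all large $N$ there are real $q,u\in C^\infty(\overline G)$ with*
$$L_qu=0,\qquad \|q-q_0\|_{C^k}\le N^{-k},\qquad N^{-b}e^{-N\psi}\le|u|+|\nabla u|\le N^be^{-N\psi}. \tag{5.4}$$

**Proof.** Extend $q_0$ smoothly and write $L=L_{q_0}$. Let $J$ be a large integer, to be fixed in Step 3.

*Step 1: local approximate solutions.* For each $y\in\overline G$ choose a strict supersolution $\chi_y$ with $\chi_y(y)=\psi(y)$ and $\chi_y\ge\psi$ on $B(y,r)\cap\overline G$. By compactness, $r$ can be fixed and the $\chi_y$ taken from a finite family, with $|\nabla\chi_y(y)|$ and $-\mathcal H\chi_y(y)$ bounded away from zero. All estimates below are uniform in $y$.

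Put $p=\nabla\chi_y(y)$, $\gamma=-\frac12\mathcal H\chi_y(y)$ and $X=D^2\chi_y(y)+\gamma I$. There is $\xi\perp p$ with $|\xi|=|p|$ and
$$Xp\cdot p+X\xi\cdot\xi=0.$$
This is exactly the condition for a real symmetric matrix $Y$ with $Y\xi=Xp$ and $Yp=-X\xi$ to exist. For $\zeta=p+i\xi$ we then have $\zeta\cdot\zeta=0$ and $(X+iY)\zeta=0$.

With $h=x-y$, we seek complex polynomials
$$\Phi=\psi(y)+\zeta\cdot h+\tfrac12(X+iY)h\cdot h+O(|h|^3),\qquad a=\sum_lN^{-l}a_l.$$
We have
$$e^{N\Phi}L(ae^{-N\Phi})=-N^2(\nabla\Phi\cdot\nabla\Phi)a+N(2\nabla\Phi\cdot\nabla a+a\Delta\Phi)+La.$$
We therefore solve, to a high finite order at $y$, the equations
$$\nabla\Phi\cdot\nabla\Phi=0,\qquad 2\nabla\Phi\cdot\nabla a_l+a_l\Delta\Phi=-La_{l-1}\quad(a_{-1}=0).$$
The first already holds in degrees zero and one. Each further Taylor coefficient requires solving $\zeta\cdot\nabla P=Q$ for a given homogeneous polynomial $Q$. This is possible, with uniform bounds, since $|\zeta|$ is bounded away from zero. We take $a_l(y)=0$ for $l\ge1$. For $a_0$ we may prescribe either $a_0(y)=1$, or $a_0(y)=0$ and $\nabla a_0(y)=e$ with any $e\in\mathbb C^d$ satisfying $\zeta\cdot e=0$.

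On a small fixed ball about $y$,
$$\operatorname{Re}\Phi(x)\ge\chi_y(x)+\tfrac\gamma4|x-y|^2\ge\psi(x)+c|x-y|^2\qquad(x\in\overline G). \tag{5.5}$$
Let $\vartheta$ be a cut-off supported in this ball and equal to $1$ near $y$. Call $w=\operatorname{Re}(\vartheta ae^{-N\Phi})$ a *beam*. Since $|h|^le^{-cN|h|^2}=O(N^{-l/2})$, a sufficiently high order in the construction gives, on $\overline G$,
$$|\partial^\alpha w|\le CN^{|\alpha|}e^{-N\psi},\qquad |\partial^\alpha Lw|\le CN^{-J}e^{-N\psi}\qquad(|\alpha|\le J). \tag{5.6}$$

For the two choices of $a_0$, the jet $e^{N\psi(y)}(w,\nabla w)(y)$ equals $(1,O(N))$ and $(0,\operatorname{Re}e+O(1/N))$, respectively. Let $e$ run through $\zeta$, $-i\zeta$ and an orthonormal basis of $\{p,\xi\}^\perp$. We obtain $d+1$ beams whose matrix of jets at $y$ has an inverse of norm at most $CNe^{N\psi(y)}$. By (5.6), this remains true within distance $N^{-4}$ of $y$.

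*Step 2: a sum without degenerate zeros.* Take these beams at the $O(N^{4d})$ points of an $N^{-4}$-net of $\overline G$. Let $u^0$ be their sum with independent coefficients, uniformly distributed in $[-1,1]$. The map $F=e^{N\psi}(u^0,\nabla u^0)$ has Lipschitz constant $O(N^{4d+2})$.

Fix $x$ and condition on all coefficients except the $d+1$ belonging to a nearest net point. Step 1 gives
$$\mathbb P(|F(x)|\le2\tau)\le(CN\tau)^{d+1}.$$
Sum this over a net of mesh $\tau N^{-4d-3}$. The total is $O(\tau N^{4d^2+4d+1})$. Taking $\tau=N^{-b_0}$ with $b_0=4d^2+4d+2$, we find coefficients for which
$$|(u^0,\nabla u^0)|\ge N^{-b_0}e^{-N\psi}\qquad\text{on }\overline G. \tag{5.7}$$
Note that $b_0$ does not depend on $J$.

*Step 3: an exact solution.* Put
$$f=\frac{Lu^0}{2\big((u^0)^2+|\nabla u^0|^2\big)},\qquad u=u^0(1+fu^0).$$
Direct calculation gives $Lu=u^0R$, where
$$R=2fu^0+u^0Lf-4\nabla f\cdot\nabla u^0-2f\Delta u^0.$$
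By (5.6) and (5.7), the derivatives of $f$ up to order $k+2$ are $O(N^{-J+l}e^{N\psi})$, where $l$ depends only on $k$ and $d$. By choosing $J$ large, we can therefore make $fu^0$ and $R$ smaller in $C^k$ than any prescribed power of $1/N$. Then
$$q=q_0-\frac{R}{1+fu^0}$$
is smooth and real, and (5.4) holds with $b=b_0+1$. We also obtain
$$|u-u^0|+|\nabla(u-u^0)|\le N^{-k}e^{-N\psi}. \tag{5.8}$$
This proves the lemma. ∎

**Proof of Theorem 2.** The potentials for which $0$ is not a Dirichlet eigenvalue of $L_q$ in $G$ form an open dense set. Let $\mathcal O_j$ consist of those among them for which some $N>j$ and some smooth solution $u$ satisfy
$$\big|\omega+N^{-1}\log(|u|+|\nabla u|)\big|<1/j\qquad\text{on }\overline G.$$
This set is open, since the solution with fixed Dirichlet values depends continuously on $q$ in $C^1(\overline G)$. It is dense by Lemma 4, applied to a function $\psi\in\mathcal S_0$ with $\|\psi-\omega\|_\infty<1/(2j)$. Every $q\in\bigcap_j\mathcal O_j$ satisfies (5.3).

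The solutions in (5.3) have $L^2$ norm at most $e^{o(N_j)}$ and Cauchy data of size at most $e^{-N_j+o(N_j)}$ on $\Gamma_1$. This gives the last assertion. ∎

## 6. Cost assertions

The assumptions of Section 2 are in force throughout this section.

**Theorem 3.** *Let $\kappa=1/m$, with $m$ from (3.2). For every $q\in\mathcal Q$ and $s>0$,*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{1/s}\log K(A_s,\varepsilon)\le\kappa. \tag{6.1}$$
*For every $q$ in a residual subset of $\mathcal Q$, equality holds for all $s>0$.*

**Proof.** *The inequality.* Fix $0<m_0<m_1<\dots<m_6<m$ and put $N=\varepsilon^{-1/s}/m_0$. We verify (P\*) with $K=e^N$ for small $\varepsilon$. Let $\|\mu\|=1$. Since $\|\mu\|_{-s}\le1$, we may assume $\|S^*\mu\|\le e^{-N}$. For each sufficiently small fixed $\rho>0$, Theorem 1, (3.2) and (4.1) give
$$\|v(0)\|\le C,\qquad \|v(\rho)\|\le Ce^{-m_6N\rho}. \tag{6.2}$$

We interpolate by the logarithmic convexity argument of Agmon and Nirenberg [1]. Write $\mathcal N_t=B_t+R_t$, where $B_t\ge1$ is self-adjoint on $L^2(\Gamma)$ and elliptic of order one, and $R_t$ is bounded. By unique continuation, $v(t)\ne0$. Put $w=v/\|v\|$ and $\nu=\langle B_tw,w\rangle\ge1$. Then $(\log\|v\|)'=-\nu+O(1)$, and
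$$\nu'=\langle B_t'w,w\rangle-2\|(B_t-\nu)w\|^2-2\langle(B_t-\nu)w,R_tw\rangle\le C_0\nu,$$
with $C_0$ independent of $\rho$. Thus $e^{-C_0t}\nu$ is non-increasing, and $\int_0^t\nu\ge\alpha\int_0^\rho\nu$ with $\alpha=e^{-C_0\rho}t/\rho$. For small $\rho$, (6.2) therefore implies
$$\|v(t)\|\le C\|v(0)\|^{1-\alpha}\|v(\rho)\|^\alpha\le Ce^{-m_5Nt}\qquad(0\le t\le\rho). \tag{6.3}$$

Next we show that the low frequencies of $v(0)$ are negligible. Fix an integer $k>s+1$. Choose $\sigma_1,\dots,\sigma_{k+1}\in C_c^\infty(-1,m_2)$, with $\sigma_1=1$ near $[0,m_1]$ and $\sigma_{j+1}=1$ near $\operatorname{supp}\sigma_j$. Put $P_j=\sigma_j(\Lambda/N)$.

Since $|\xi|_t\le(1+C\rho)|\xi|_0$, Gårding's inequality gives $\|\mathcal N_tP_jv\|\le m_3N\|P_jv\|$ for small $\rho$ and large $N$. The commutator estimates of Section 4 then yield
$$\|(P_jv)'\|\le m_3N\|P_jv\|+C\|P_{j+1}v\|+CN^{-k}\|v\|.$$
Let $a_j=\sup_{0\le t\le\rho}e^{m_4Nt}\|P_jv(t)\|$. Integrating backwards from $\rho$ and using (6.3), we find
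$$a_j\le Ce^{-(m_5-m_4)N\rho}+\frac CN\big(a_{j+1}+N^{-k}\big),\qquad a_{k+1}\le C.$$
Hence $\|P_1v(0)\|=O(N^{-k})$. Since $\mu=T_qv(0)$, it follows that $\|\Pi_{m_1N}\mu\|=O(N^{1-k})$. Therefore, for large $N$,
$$\|\mu\|_{-s}\le(m_1N)^{-s}+O(N^{1-k})\le(m_0N)^{-s}=\varepsilon.$$
This proves (P\*) with $K=e^N$. Letting $m_0\to m$ gives (6.1).

*The equality.* For $j\ge2$ put $m'=m+1/j$. Let $\mathcal U_j$ be the set of $q\in\mathcal Q$ for which there are $N>j$ and a smooth $\mu$ with
$$\|\mu\|=1,\qquad \|(1-\Pi_{m'N})\mu\|<1/N,\qquad \|S^*\mu\|<e^{-N}. \tag{6.4}$$
This set is open. We show that it is dense.

Let $q_0\in\mathcal Q$ and $k>2b+d+2$. Take $\psi$ and $\chi$ from Lemma 3. Apply Lemma 4, choosing $\chi_y=\chi$ wherever $\psi(y)<0$. Extend $q-q_0$ smoothly to $\overline\Omega$ with $C^k$ norm $O(N^{-k})$. Then $q\in\mathcal Q$ for large $N$.

Put $\mu=\mu[u]$ and $Z=e^{-N\min\psi}$, so that $Z$ grows exponentially. Integrate the lower bound in (5.4) within distance $1/N$ of a minimum point of $\psi$. Together with (4.1) and (4.3) this gives
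$$\|\mu\|\ge cN^{-b-d/2}Z,\qquad \|S^*\mu\|\le CN^be^{-N}. \tag{6.5}$$
By (4.2), (4.3) and (5.8),
$$\|\mu-T_{q_0}(u^0|_\Gamma)\|\le CN^{b-k}Z. \tag{6.6}$$

Consider the beams which make up $u^0$. By (5.5), those with $\psi(y)\ge\frac12\min\psi$ are exponentially small relative to $Z$. For the others,
$$|\nabla\operatorname{Im}\Phi(y)|=|\nabla\chi(y)|\le\max_{\overline B}|\nabla\chi|<m'.$$
Up to an exponentially small error relative to $Z$, we may cut them off to a ball on which $|\nabla\operatorname{Im}\Phi|\le m''$, for a fixed $m''<m'$. On $\Gamma$ we have $\operatorname{Re}\Phi\ge\min\psi$. Non-stationary phase therefore shows, uniformly in $y$, that their traces divided by $Z$ have semiclassical frequencies in $\{|\xi|\le m''\}$, up to errors smaller than every power of $1/N$.

There are only polynomially many beams. By the cut-off estimates of Section 4,
$$\|(1-\Pi_{m'N})T_{q_0}(u^0|_\Gamma)\|=O(N^{-k}Z).$$
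With (6.5) and (6.6), this shows that $\mu/\|\mu\|$ satisfies (6.4) for large $N$. Since $k$ is arbitrarily large, $\mathcal U_j$ is dense.

Finally, let $q\in\bigcap_j\mathcal U_j$ and $s>0$. From (6.4) we get $\|\mu\|_{-s}\ge(m'N)^{-s}(1-1/N)$. For $\varepsilon=(m'N)^{-s}(1-2/N)$, problem (P\*) gives
$$K(A_s,\varepsilon)\ge(m'N)^{-s}N^{-1}e^N.$$
Letting $j\to\infty$ proves equality in (6.1). ∎

For extendable targets the cost is polynomial, and its exponent is determined by the values of $\omega$.

**Theorem 4.** *Let $D'$ be as in Section 2 and put $\theta=\min_{\partial D'}\omega$. For every $q\in\mathcal Q$,*
$$\limsup_{\varepsilon\to0}\frac{\log K(A_{D'},\varepsilon)}{\log(1/\varepsilon)}\le\frac{1-\theta}{\theta}. \tag{6.7}$$
*For every $q$ in a residual subset of $\mathcal Q$, equality holds for all $D'$.*

**Proof.** Let $0<\theta'<\theta$. Choose $\vartheta\in C_c^\infty(D')$ equal to $1$ near $\overline D$, with $\omega>\theta'$ on $\operatorname{supp}\nabla\vartheta$. Let $a=u|_\Gamma\in A_{D'}$ and $\|\mu\|=1$. Green's formula and Theorem 1 give
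$$\langle a,\mu\rangle=\int_{D'}u\,(2\nabla\vartheta\cdot\nabla v_\mu+v_\mu\Delta\vartheta)\le C\|S^*\mu\|^{\theta'}.$$
By Young's inequality the right side is at most $\varepsilon+C\varepsilon^{-(1-\theta')/\theta'}\|S^*\mu\|$. So (6.7) follows from (P\*).

Restriction from $\overline\Omega$ to $\overline G$ is a continuous open map on smooth functions. Hence the $q\in\mathcal Q$ whose restrictions satisfy Theorem 2 form a residual set. Fix such a $q$ and put $\mu_j=\mu[u_j]$. By (4.3) and (5.3),
$$\|\mu_j\|\le e^{o(N_j)},\qquad \|S^*\mu_j\|\le e^{-N_j+o(N_j)}.$$

For small $\eta>0$ choose $x\in\Omega\setminus\overline{D'}$ with $\omega(x)<\theta+\eta$. The Green function with pole $x$ and its first derivatives with respect to the pole are bounded solutions in $D'$. Using them as targets gives, for large $j$,
$$\sup_{a\in A_{D'}}\langle a,\mu_j\rangle\ge c\big(|v_{\mu_j}(x)|+|\nabla v_{\mu_j}(x)|\big)\ge e^{-(\theta+2\eta)N_j}.$$
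The correction $z$ in (4.3) is negligible here because $\omega(x)<1$. For $\varepsilon=e^{-(\theta+3\eta)N_j}$ and large $j$, problem (P\*) yields $K(A_{D'},\varepsilon)\ge e^{(1-\theta-3\eta)N_j}$. Letting $\eta\to0$ completes the proof. ∎

## 7. Conclusions and summary

The solution $\omega$ of (1.1) takes over, in every dimension, the role which the harmonic measure plays in the planar two-constants theorem. For $-\Delta+q$ on smooth domains the following was proved:

1. Every exponent below $\omega(x)$ is a Hölder exponent for the Cauchy problem at $x$, for all smooth $q$. For a residual set of $q$, no exponent above $\omega(x)$ is admissible at any point.
2. In problem (P), the cost for $H^s$ targets is at most $\exp((\kappa+o(1))\varepsilon^{-1/s})$, where $1/\kappa$ is the least slope (3.2) of $\omega$ at $\Gamma$. For targets extendable to $D'$ it is at most $\varepsilon^{-(1-\theta)/\theta-o(1)}$. For a residual set of coercive potentials, both bounds are attained along sequences $\varepsilon\to0$.

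The comparison principle uses translation invariance, so variable principal parts are not covered. Controls confined to a part of the boundary and surfaces with boundary are not treated either. It also remains to decide, for $d\ge3$, in which geometries the Laplacian itself attains the generic bounds.
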